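# A Short Convergence Proof for a Prediction-Correction Method for Monotone Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ni, and Yu proved the convergence of a parallel prediction-correction method for finite-dimensional separable variational inequalities. They assumed that the operators are continuous and monotone and that the problem, written with multipliers, has a solution. We give a short, self-contained proof under the same assumptions. Expressed through the correction direction, the computed step length is a Rayleigh quotient. One use of the Cauchy-Schwarz inequality then places it within $\kappa/2$ of $1$, where $\kappa$ is an explicit function of the parameters and the constraint matrices. No other matrix estimate is needed. The proof covers every relaxation factor in $(0,2)$ and every $\kappa<2$, whereas the original parameter conditions imply $\kappa<1$. An example shows that the method can fail at $\kappa=2$.

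## 1. Introduction

Given a nonempty closed convex set $\Omega$ in a Euclidean space and a mapping $F$ on $\Omega$, the variational inequality problem asks for a point $u^*\in\Omega$ with
$$\langle u-u^*,F(u^*)\rangle\ge 0,\quad \forall u\in\Omega. \tag{1}$$
For monotone $F$, the classical tool is the proximal point algorithm [1, 2], but its subproblems can be nearly as hard as (1). Decomposition methods, such as that of Chen and Teboulle [3], use the structure of the problem to obtain smaller ones.

Here the structure consists of two operators $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal Y\to\mathbb R^p$, whose arguments are coupled by a constraint $Ax+By=b$ in $\mathbb R^m$. With a multiplier $\lambda$ for this constraint, the structured variational inequality (SVI) is problem (1) for
$$u=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix},\qquad \Omega=\mathcal X\times\mathcal Y\times\mathbb R^m. \tag{2}$$
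Ma, Ni, and Yu [4] solve it by evaluating two resolvents in parallel, updating the multiplier, and making a linear correction with a computed step length. Their main result [4, Theorem 14] is that, for a solvable SVI with $F$ continuous and monotone, the iterates converge to a solution whenever the positive parameters $r,s,\beta$ satisfy
$$r>2\beta\|A^TA\|,\qquad s>2\beta\|B^TB\|. \tag{3}$$

The correction is a relaxed projection onto a hyperplane separating the iterate from the solutions. This principle appears in the methods of He [5], Solodov and Tseng [6], and Solodov and Svaiter [7]. He and Yuan [8] used such corrections to enlarge the admissible parameters of primal-dual methods, and in [9] they summarize a general framework based on a positive definite "profit matrix." Latafat and Patrinos [10] and Giselsson [11] proved convergence for splitting schemes that contain the method of [4]. Recently, Xu and He [12] analyzed the same type of correction for saddle-point problems with varying parameters.

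With a computed step length, the part of the proof that depends on the particular method is to keep that step away from zero. The step is a quotient of two quadratic forms in the prediction error. The analyses in [4, 10–12] estimate these forms separately or compare their matrices. We use the correction direction as the variable instead. The denominator is then a squared norm, and the numerator is the same squared norm minus one cross term. This observation (Lemma 4) is our contribution. The separation inequality and the concluding Fejér argument are standard, and we include their short proofs.

Section 2 lists the assumptions. Section 3 states the algorithm, proves its convergence, and compares the proof with earlier ones. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We work throughout under the following hypotheses of [4].

*Assumption*

- (A1) $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^p$ are nonempty, closed, and convex.
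- (A2) $F$ is continuous on $\Omega$ and monotone, that is, $\langle u-u',F(u)-F(u')\rangle\ge0$ for all $u,u'\in\Omega$.
- (A3) The solution set $\Omega^*$ of (1)-(2) is nonempty.

*Properties.* For a symmetric positive definite matrix $H$, we write $\langle u,u'\rangle_H=\langle u,Hu'\rangle$ and $\|u\|_H^2=\langle u,u\rangle_H$. Norms without a subscript are Euclidean or spectral, so that $\|A^TA\|=\|A\|^2$. The projection $P_C$ onto a nonempty closed convex set $C$ is characterized by
$$\tilde z=P_C(z)\iff \tilde z\in C\ \text{ and }\ \langle z'-\tilde z,\tilde z-z\rangle\ge0,\quad\forall z'\in C. \tag{4}$$

## 3. The Algorithm and Its Convergence

For $r,s,\beta>0$, define
$$H=\begin{pmatrix}rI&0&0\\0&sI&0\\0&0&\frac1\beta I\end{pmatrix},\qquad M=\begin{pmatrix}I&0&\frac1rA^T\\0&I&\frac1sB^T\\0&0&I\end{pmatrix},\qquad \kappa=\sqrt{\frac{\beta\|A\|^2}{r}+\frac{\beta\|B\|^2}{s}}. \tag{5}$$
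Condition (3) implies $\kappa<1$. We shall need only $\kappa<2$.

### 3.1. Description of the Algorithm

**Algorithm 1** ([4, Algorithm 4], with the stopping test omitted).

*Phase 1 (initialization).* Fix $r,s,\beta>0$, $\gamma\in(0,2)$, and any $u^0\in\mathbb R^{n+p+m}$. Repeat Phases 2 and 3 for $k=0,1,\dots$

*Phase 2 (prediction).* Determine $\tilde u^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)\in\Omega$ from
$$\begin{aligned}
\tilde x^k&=P_{\mathcal X}\big[x^k-\tfrac1r(f(\tilde x^k)-A^T\lambda^k)\big],\\
\tilde y^k&=P_{\mathcal Y}\big[y^k-\tfrac1s(g(\tilde y^k)-B^T\lambda^k)\big],\\
\tilde\lambda^k&=\lambda^k-\beta(A\tilde x^k+B\tilde y^k-b).
\end{aligned} \tag{6}$$

*Phase 3 (correction).* Set
$$v^k=M(u^k-\tilde u^k),\qquad \alpha_k^*=\frac{\langle u^k-\tilde u^k,v^k\rangle_H}{\|v^k\|_H^2},\qquad u^{k+1}=u^k-\gamma\alpha_k^*v^k. \tag{7}$$
If $v^k=0$, the step length is immaterial and we put $\alpha_k^*=1$.

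*Remark 2.* The numerator of $\alpha_k^*$ is written in [4] as $\langle u^k-\tilde u^k,Q(u^k-\tilde u^k)\rangle$ with $Q=HM$, which is the same number. As in [4], the equations (6) are solved exactly. By (4), the first two are variational inequalities with continuous, strongly monotone mappings on nonempty closed convex sets. Such a problem has exactly one solution [13, Theorem 2.3.3], so the algorithm is well defined.

### 3.2. Contractive Properties

The first lemma restates the prediction step, as in [4, Lemma 9].

**Lemma 3.** *For every $k$,*
$$\langle u-\tilde u^k,F(\tilde u^k)-Hv^k\rangle\ge0,\quad\forall u\in\Omega. \tag{8}$$

*Proof.* The $x$-block of $F(\tilde u^k)-Hv^k$ is $f(\tilde x^k)-A^T\lambda^k+r(\tilde x^k-x^k)$. By (4) and (6), its inner product with $x-\tilde x^k$ is nonnegative for all $x\in\mathcal X$. The $y$-block is treated in the same way, and the $\lambda$-block is zero by (6). ∎

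The second lemma is the only estimate involving $A$ and $B$.

**Lemma 4.** *For every $k$, $|\alpha_k^*-1|\le\kappa/2$.*

*Proof.* We may assume $v:=v^k=(v_x,v_y,v_\lambda)\ne0$. Inverting $M$ only changes the signs of its off-diagonal blocks, so $u^k-\tilde u^k=v-(\frac1rA^Tv_\lambda,\frac1sB^Tv_\lambda,0)$. Hence
$$\alpha_k^*=1-\frac{\langle v_\lambda,Av_x+Bv_y\rangle}{\|v\|_H^2}. \tag{9}$$
The Cauchy-Schwarz inequality and $2ac\le a^2+c^2$ give
$$|\langle v_\lambda,Av_x+Bv_y\rangle|\le\kappa\,\frac{\|v_\lambda\|}{\sqrt\beta}\sqrt{r\|v_x\|^2+s\|v_y\|^2}\le\frac\kappa2\|v\|_H^2. \tag{10}$$
The assertion follows. ∎

These lemmas yield Fejér monotonicity, and then convergence.

**Theorem 5.** *Assume (A1)–(A3) and $\kappa<2$. For every $u^*\in\Omega^*$, the iterates of Algorithm 1 satisfy*
$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\gamma(2-\gamma)(\alpha_k^*)^2\|v^k\|_H^2. \tag{11}$$

*Proof.* By (8), monotonicity, and (1), in this order,
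$$\langle\tilde u^k-u^*,v^k\rangle_H\ge\langle\tilde u^k-u^*,F(\tilde u^k)\rangle\ge\langle\tilde u^k-u^*,F(u^*)\rangle\ge0.$$
Adding $\langle u^k-\tilde u^k,v^k\rangle_H=\alpha_k^*\|v^k\|_H^2$ gives
$$\langle u^k-u^*,v^k\rangle_H\ge\alpha_k^*\|v^k\|_H^2. \tag{12}$$
Since $\alpha_k^*>0$ by Lemma 4, expanding $\|u^k-u^*-\gamma\alpha_k^*v^k\|_H^2$ and using (12) proves (11). ∎

**Theorem 6.** *Assume (A1)–(A3) and $\kappa<2$, which holds in particular under (3). For every $\gamma\in(0,2)$ and every $u^0$, the sequence $\{u^k\}$ of Algorithm 1 converges to a point of $\Omega^*$.*

*Proof.* As $\alpha_k^*\ge1-\kappa/2>0$, inequality (11) shows that $\{u^k\}$ is bounded and that $v^k\to0$. Let $u^{k_j}\to u^\infty$ be a convergent subsequence. Then $\tilde u^{k_j}=u^{k_j}-M^{-1}v^{k_j}\to u^\infty$, so $u^\infty\in\Omega$. By the continuity of $F$, passing to the limit in (8) gives $u^\infty\in\Omega^*$. Now (11) applies with $u^*=u^\infty$. Thus $\|u^k-u^\infty\|_H$ is nonincreasing and has a subsequence tending to zero, so $u^k\to u^\infty$. ∎

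This completes the proof of [4, Theorem 14]. Nothing below is needed for it.

*Remark 7.* The explicit contraction inequality [4, Theorem 13] also follows. Put $d=u^k-\tilde u^k$. Since (10) holds for every vector,
$$\langle d,v^k\rangle_H=\|d\|_H^2+\langle d_\lambda,Ad_x+Bd_y\rangle\ge(1-\kappa/2)\|d\|_H^2.$$
For $\kappa<2$, the decrease in (11) is therefore
$$\gamma(2-\gamma)\,\alpha_k^*\langle d,v^k\rangle_H\ge\gamma(2-\gamma)(1-\kappa/2)^2\|d\|_H^2.$$
Under (3), the constant $\mu=\max\{2\beta\|A\|^2/r,\,2\beta\|B\|^2/s\}^{1/2}$ of [4] satisfies $\kappa\le\mu<1$. Hence $(1-\kappa/2)^2\ge\frac12(1-\mu/2)$, which gives the stated bound. (The factor $r(2-r)$ printed in [4, (46)] should read $\gamma(2-\gamma)$, as [4, (47)] shows.)

*Remark 8.* The closest earlier arguments obtain the step bound in one of two ways.

(i) One proves that $\langle d,Qd\rangle$ is coercive, bounds $\|Md\|_H$ from above, and combines the two constants. This is the route of [12, Lemmas 3.2 and 3.3]. It is also the route of [10, Theorem 3.1] and [11, Proposition 7 and Theorem 2], where coercivity is a hypothesis that the user must verify. The range $\kappa<2$ can be deduced from those two general theorems, and we do not claim it as new.

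(ii) One computes the profit matrix $Q^T+Q-M^THM$ of [9], shows that it is positive semidefinite, and deduces $\alpha_k^*\ge\frac12$. This computation is [4, (48)–(50)], where it is used together with a separate coercivity lemma. Dropping that lemma, as we recall is done in He's expositions of the framework, gives the shortest earlier route known to us. It still requires the block matrix computation, and for scalar $A$ and $B$ it applies only when $\kappa\le1$.

Lemma 4 replaces either route by the identity (9) and the inequality (10). It bounds the step from both sides, and the convergence proof involves neither $Q$ nor the profit matrix. The saving lies in this step, since the rest of the argument is common to all these proofs.

## 4. Examples

*Example 9 (failure at $\kappa=2$).* Take $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$, and $A=B=b=1$. Then (A1)–(A3) hold, and $\Omega^*=\{(x,y,0):x+y=1\}$. Let $r=s=1$ and $\beta=2$, so that $\kappa=2$. Starting from $u^0=(0,0,1)$, we find
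$$\tilde u^0=(1,1,-1),\qquad u^0-\tilde u^0=(-1,-1,2),\qquad v^0=(1,1,2).$$
Thus $\langle u^0-\tilde u^0,v^0\rangle_H=-1-1+2=0$, and $\alpha_0^*=0$. For every $\gamma$, the iteration stays at $u^0\notin\Omega^*$. The condition $\kappa<2$ in Theorem 6 therefore cannot be replaced by $\kappa\le2$.

*Example 10 (unit steps).* The experiments in [4] use $u^{k+1}=u^k-v^k$, which corresponds to a relaxation factor that varies with $k$. For this update, (12) and Lemma 4 give
$$\|u^k-u^*\|_H^2-\|u^{k+1}-u^*\|_H^2\ge(2\alpha_k^*-1)\|v^k\|_H^2\ge(1-\kappa)\|v^k\|_H^2.$$
The proof of Theorem 6 then shows that this variant converges under (A1)–(A3) when $\kappa<1$, and in particular under (3). This agrees with the fixed-step theory in [9].

## 5. Conclusions

Under (A1)–(A3), the convergence of the method of Ma, Ni, and Yu follows from the bound $|\alpha_k^*-1|\le\kappa/2$ and the usual separation argument. The bound becomes immediate once the step length is written in terms of the correction direction. The resulting proof uses only the projection inequality, the Cauchy-Schwarz inequality, and the Bolzano-Weierstrass theorem. It is valid for $\kappa<2$, and the constant $2$ cannot be increased.
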